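# How Many Labels Does Semi-supervised Distributionally Robust Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of labels needed in high dimension by the semi-supervised distributionally robust (SSL-DRO) classifier of Blanchet and Kang. There are $N$ predictors in $\mathbb R^d$, of which $n$ are labeled, and they contain a low dimensional signal hidden in sub-Gaussian noise. The classifier has an all-or-nothing transition at $n_*=d/(2\nu^2\log(N/d))$, where $\nu$ is a normalized correlation between signal and label. Above $n_*$ it finds the signal. Below $n_*$ its error tends to $1/2$, whatever the size of the uncertainty set. It follows that SSL-DRO can succeed where every supervised learner fails, and also that it can need exponentially more labels than its own supervised counterpart.

## 1 Introduction

We study how many labels the unlabeled data save in the semi-supervised learning (SSL) method of Blanchet and Kang [2], which is based on distributionally robust optimization (DRO).

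We first recall the method. Let $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$, $i\le n$, be labeled observations with empirical measure $P_n$, and let $X_{n+1},\dots,X_N$ be unlabeled. The set $\mathcal X_N$ consists of the labeled observations and the pairs $(X_j,\pm1)$, $j>n$. An *SSL-DRO solution* is a minimizer over $\beta\in\mathbb R^d$ of

$$
F_\delta(\beta)=\max\big\{E_P[\ell(Y\beta^TX)]:\ P\text{ supported in }\mathcal X_N,\ D_c(P,P_n)\le\delta\big\}.\tag{1}
$$

Here $\delta>0$, and $D_c$ is the optimal transport cost when moving a predictor from $x$ to $x'$ costs $c(x,x')$, staying in place is free, and changing a label is forbidden. Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and differentiable at $0$, with $\ell'(0)<0$. The logistic, hinge and exponential losses qualify.

For the logistic loss and $c(x,x')=\|x-x'\|_q$, dropping the support constraint turns (1) into

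$$
E_{P_n}[\ell(Y\beta^TX)]+\delta\|\beta\|_p,\qquad 1/p+1/q=1,\tag{2}
$$

see [4, 17]. We call (2) the *supervised counterpart* of (1).

Blanchet and Kang argue, with a geometric picture and experiments, that (1) generalizes better than (2). Their theorem concerns the calibration of $\delta$ when $d$ is fixed and $n\to\infty$. It does not address the situation in which unlabeled data are most needed, namely when labels are scarce relative to the dimension.

In that situation we find a sharp answer. The unlabeled sample brings the number of labels down to a constant multiple of $d/\log(N/d)$, and no further. The constant is explicit. It does not depend on the loss, on $\delta$, or on the noise distribution. It does not even depend on the distance between the classes, as long as the transport costs concentrate. Consequently, the support constraint helps on some problems that are hard for supervised learning and hurts on some that are easy.

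## 2 Related Procedures and Results

To our knowledge, the classification error of (1) has not been analyzed before. The limit theorems in [2, 3] treat the Wasserstein profile function in fixed dimension. Chen and Paschalidis [6, Section 8.1.1] remark that the support constraint could hurt when there are no unlabeled data. We show that it can hurt when they are plentiful.

Other robust SSL estimators constrain the marginal distributions [9] or combine DRO with self-training [15, 16]. Among these works, Saberi et al. [16] is closest in aim. It gives upper bounds on the error of robust self-training for Gaussian mixtures. We obtain matching sufficient and necessary label counts, including the constant. The necessity concerns the estimator (1) and is not information-theoretic. For example, a well separated mixture of two Gaussians can be clustered efficiently from about $d^2$ unlabeled points [7].

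We shall see that (1) behaves in high dimension like a penalty on the largest unlabeled score. Penalties of this type appear in learning with a Universum [20] and in relative margin machines [18]. For data on two parallel hyperplanes, the recovery mechanism is that of anchored convex programs for phase retrieval [1, 11], with the labeled mean as the anchor.

The quantity $\sqrt{2\log(N/d)}$ comes from the geometry of random polytopes [8, 10, 13]. Step 2 of our proof follows the idea, used in [12], of bounding such a polytope from inside by quantiles of linear forms. The bounds in [10, 12, 13] lose constant factors. We need inner and outer estimates that agree up to an additive $o(1)$, also for non-Gaussian noise. The clipping in Step 4 is in the spirit of [14].

## 3 SSL-DRO in High Dimension

This section is deterministic. We introduce a measure of how much the cost varies over the data, and then use it to locate all the solutions of (1) at once.

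### 3.1 Measuring the spread of the cost:

Assume that $X_1,\dots,X_N$ are distinct. Let $c_*$ be the minimum of $c(X_i,X_j)$ over $i\le n$, $j\le N$, $j\ne i$. We say that the cost has *spread at most* $\varepsilon$ if $c_*>0$ and all these costs are at most $(1+\varepsilon)c_*$.

Small spread is typical in high dimension. For independent standardized sub-Gaussian coordinates, the Euclidean cost has spread $O(\sqrt{\log N/d})$. On $\{-1,1\}^d$, the cost $\|x-x'\|_\infty$ has spread $0$.

### 3.2 Locating the solutions:

Define the average labeled margin and the extreme unlabeled score by

$$
m(\beta)=\frac1n\sum_{i\le n}Y_i\beta^TX_i,\qquad M(\beta)=\min_{y=\pm1}\ \max_{j>n}\ y\,\beta^TX_j .
$$

Define also the price of interpolating the labels,

$$
\rho=\min\Big\{\max_{j>n}|\beta^TX_j|:\ \beta^TX_i=Y_i\text{ for all }i\le n\Big\}.
$$

**Proposition 1.** *Suppose that the cost has spread at most $\varepsilon$, that $M(\beta)>0$ for all $\beta\neq0$, and that $\rho<\infty$. For every $\delta>0$, problem (1) has a solution, and every nonzero solution satisfies $m(\beta)>0$ and*

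$$
M(\beta)\le\big(\rho+\varepsilon(1+\rho)\big)\,m(\beta).\tag{3}
$$

*Zero is not a solution if $\delta<c_*/(1+\rho)$. It is the only solution if $\delta\ge(1+\varepsilon)c_*$.*

*Proof.* Put $\eta=\min\{1,\delta/((1+\varepsilon)c_*)\}$. The adversary can move a fraction $\eta$ of each labeled atom to the unlabeled predictor that is worst for its label. By Jensen's inequality,

$$
F_\delta(\beta)\ge(1-\eta)\,\ell(m(\beta))+\eta\,\ell(-M(\beta)).\tag{4}
$$

Since $\ell(-M)\ge\ell(0)+|\ell'(0)|M$, the convex function $F_\delta$ is coercive, and a solution exists.

Let $\beta\ne0$ be a solution, and write $m=m(\beta)$, $M=M(\beta)$. We have $F_\delta(\beta)\le F_\delta(0)=\ell(0)<\ell(-M)$. So (4) forces $\eta<1$ and $m>0$.

Let $\beta_0$ attain $\rho$, and let $t\ge0$. Under $t\beta_0$, every labeled atom has loss $\ell(t)$, and every other atom has loss at most $\ell(-\rho t)$. The other atoms receive mass at most $\delta/c_*$. Hence

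$$
F_\delta(t\beta_0)\le\ell(t)+(\delta/c_*)\big(\ell(-\rho t)-\ell(t)\big).\tag{5}
$$

Take $t=m$ and note that $\delta/c_*=(1+\varepsilon)\eta$. The function $\phi(s)=\ell(m-s)-\ell(m)$ is convex and vanishes at $0$. Comparing (4) with (5) therefore gives

$$
\phi(m+M)\le(1+\varepsilon)\,\phi\big((1+\rho)m\big)\le\phi\big((1+\varepsilon)(1+\rho)m\big).
$$

As $\phi$ is strictly increasing on $[m,\infty)$, this is (3).

Finally, the right side of (5) equals $\ell(0)$ at $t=0$, with derivative $\ell'(0)(1-(1+\rho)\delta/c_*)$. This derivative is negative when $\delta<c_*/(1+\rho)$. ∎

Neither $\delta$ nor $\ell$ appears in (3).

## 4 Error of the SSL-DRO Classifier

We state the result here for a one dimensional signal. The appendix treats signals of any fixed dimension and also allows noise in the signal directions.

Let $(S,Y)$ have a fixed law. Assume that $S\in[-1,1]$, that both endpoints lie in its support, that $P(S=0)=0$, and that $\nu=E[YS]>0$. Append to $S$ another $d-1$ coordinates, which are independent copies of a fixed symmetric sub-Gaussian variable $g$ of variance one and are independent of $(S,Y)$. The predictor $X$ is an unknown invertible linear image of this vector. Put

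$$
n_*=\frac{d}{2\nu^2\log(N/d)},\qquad \tau=\sqrt{\frac{2n\log(N/d)}{d}},
$$

and let $\operatorname{err}(\beta)=P(Y\beta^TX<0)+\frac12P(\beta^TX=0)$. We write w.h.p. for "with probability tending to one".

**Theorem 1.** *Let $d\to\infty$, with $N/d\to\infty$ and $\log N\le d^{1/10}$. Suppose that w.h.p. the cost has spread at most $\varepsilon=o(\sqrt{n/d})$, and that $n/n_*\to\gamma\in[0,\infty)$. The following statements hold w.h.p., simultaneously for all $\delta>0$.*

- *When $\gamma<1$, every solution of (1) has $\operatorname{err}(\beta)=\frac12+o(1)$.*
- *When $\gamma>1$, and either $g$ is unbounded or $S=Y$, every nonzero solution has $\operatorname{err}(\beta)=P(Y\ne\operatorname{sign}S)+o(1)$.*

*In both cases, all solutions are nonzero if $\delta\le c_*/(2+\tau)$.*

The second limit is the Bayes risk whenever $S\,E[Y|S]\ge0$. For the Euclidean cost and an orthogonal linear map, the condition on the spread holds as soon as $n/\log N\to\infty$.

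The threshold can be understood as a comparison of two prices. By (3), SSL-DRO seeks a large labeled margin together with a small extreme unlabeled score. A unit of margin obtained from the signal costs $1/\nu$ in that score. A unit obtained by memorizing the noise of the labeled points costs $\tau$. The signal is used when it is cheaper, that is, when $\tau\nu>1$, or $n>n_*$.

## 5 Comparison with Supervised Learning

In the next three examples $\nu=1$, so $n_*=d/(2\log(N/d))$. The loss is logistic, $Y$ is a uniform sign, $Z$ is an independent standard normal vector, and $N$ is as in Theorem 1.

The first example confirms that SSL-DRO can profit from predictors lying on a lower dimensional set.

**Corollary 1 (two hyperplanes).** *Let $X=Y\theta+(I-\theta\theta^T)Z$ for a unit vector $\theta$, let the cost be Euclidean, and let $n/n_*\to\gamma\in(1,\infty)$.*

- *For $\delta\le c_*/(2+\tau)$, the error of SSL-DRO tends to $0$ in probability.*
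- *If $\theta$ is uniform on the sphere, every classifier built from the labeled sample alone, linear or not, has expected error tending to $1/2$.*

In the second example, the supervised counterpart is $L_1$-regularized logistic regression, which is the supervised benchmark used in [2].

**Corollary 2 (one Boolean feature).** *Let $X$ be uniform on $\{-1,1\}^d$, let $Y$ be its first coordinate, and let $c(x,x')=\|x-x'\|_\infty$. Suppose that $2\log_2d\le n\le\gamma n_*$ for a fixed $\gamma<1$. Then w.h.p.:*

- *every minimizer of (2) with $0<\delta<1/2$ has error $0$;*
- *every SSL-DRO solution, for every $\delta>0$, has error $\frac12+o(1)$.*

For $N$ polynomial in $d$, the support constraint thus raises the number of labels needed from $O(\log d)$ to at least order $d/\log d$. A similar failure occurs with the Euclidean cost, even for widely separated clusters.

**Corollary 3 (spherical Gaussian mixture).** *Let $X=RY\theta+Z$, where $\|\theta\|_2=1$ and $R=(d\log d)^{1/4}$, and let the cost be Euclidean. Then w.h.p.:*

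- *if $1\le n\le d$, every minimizer of (2) with $0<\delta\le1$ has error $o(1)$;*
- *if $n/\log N\to\infty$ and $n\le\gamma n_*$ for a fixed $\gamma<1$, every SSL-DRO solution, for every $\delta>0$, has error $\frac12+o(1)$.*

## 6 Discussion on the Role of the Uncertainty Size

In [2], the size $\delta$ is selected by cross-validation or through a quantile of the Wasserstein profile function. The events in Theorem 1 do not depend on $\delta$. Hence no selection rule can lower the threshold, even one with access to the test distribution.

Above the threshold, little tuning is needed. Every $\delta\le c_*/(2+\tau)$ gives the same limiting error, and this bound can be computed from the data.

To lower the threshold one must enlarge the unlabeled sample, which is expensive: halving $n_*$ requires squaring $N/d$.

## 7 Conclusions

In high dimension, SSL-DRO uses unlabeled data through their extreme scores. This yields the threshold $d/(2\nu^2\log(N/d))$, which can be below the label requirement of every supervised learner or far above that of (2).

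The results are asymptotic, and our error bound below the threshold decays only as a power of $\log(N/d)$. They concern exact minimizers of (1), not the smoothed objective used for computation in [2]. We leave open the cases of bounded $N/d$ and of costs whose spread does not vanish. We also leave open recovery above the threshold when $g$ is bounded and $S\neq Y$.

## A Supplementary Material: Technical Details

### A.1 Assumptions

The observations are i.i.d. copies of $(X,Y)$, and only the first $n$ labels are revealed. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

**A)** The pair $(S,Y)\in\mathbb R^k\times\{-1,1\}$ has a fixed law with $\mu=E[YS]\ne0$. The convex hull of the support of $S$ is compact, is symmetric about $0$, and has nonempty interior.

**B)** The vector $G=(G^{(1)},G^{(2)})\in\mathbb R^k\times\mathbb R^{d-k}$ is independent of $(S,Y)$. Its coordinates are i.i.d. copies of a fixed symmetric sub-Gaussian variable $g$ of variance one. The predictor is

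$$
X=A\,\big(S+\sigma G^{(1)},\,G^{(2)}\big),
$$

where the invertible matrix $A$ and the number $\sigma\ge0$ may depend on $d$.

**C)** $d\to\infty$, $N/d\to\infty$, $\log N\le d^{1/10}$, and $1\le n\le N/2$.

**D)** W.h.p. the cost has spread at most $\varepsilon=\varepsilon_d\to0$.

Under A–C, the predictors are distinct w.h.p. We also record when D holds for the Euclidean cost. Suppose that $A=O\operatorname{diag}(RI_k,I_{d-k})$, with $O$ orthogonal, $R^4\le d\log N$ and $\sigma R\le1$. W.h.p. the first $k$ coordinates contribute $O(R^2+\log N)$ to each squared distance. Bernstein's inequality and a union bound then give $\|X_i-X_j\|^2=2d+O(\sqrt{d\log N})$ for all $i\ne j$. Hence any fixed positive power of the Euclidean distance satisfies D with

$$
\varepsilon=O\big(\sqrt{\log N/d}\big).\tag{6}
$$

### A.2 Theorem 1 in general form

By A, the function $h(b)=\max\{b^Ts:s\in\operatorname{supp}S\}$ is a norm on $\mathbb R^k$. Set

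$$
\nu=\max_{h(b)\le1}b^T\mu,\qquad L=\sqrt{2\log(N/d)},\qquad \tau=L\sqrt{n/d},\qquad n_*=\frac d{\nu^2L^2},
$$

so that $n/n_*=(\tau\nu)^2$. Given $\beta$, write $A^T\beta=(b,v)$ and $w=(\sigma b,v)$. The score then splits into signal and noise:

$$
\beta^TX=b^TS+w^TG.
$$

**Theorem 1 (general form).** *Assume A–D and $\limsup n/n_*<\infty$. W.h.p., problem (1) has a solution for every $\delta>0$, and zero is not a solution for $\delta\le c_*/(2+\tau)$. Moreover:*

**(a)** *Suppose that $\limsup n/n_*<1$ and $\omega:=(\log L)/L+\varepsilon\sqrt{d/n}\to0$. Then w.h.p. every solution, for every $\delta>0$, satisfies*

$$
h(b)\le C\omega\|w\|,\qquad |\operatorname{err}(\beta)-\tfrac12|\le C\omega .
$$

**(b)** *Suppose that $\liminf n/n_*>1$ and $\sigma\sqrt{\log N}\to0$. Suppose also that $g$ is unbounded, or that $k=1$ and $S=Y$. Then for each fixed $\zeta>0$, w.h.p. every nonzero solution, for every $\delta>0$, satisfies*

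$$
b^T\mu>0,\qquad \|w\|\le\zeta\,h(b).
$$

Here and below, $C$ denotes constants independent of $d$, $\delta$ and $\beta$, and $d$ is taken large.

In the setting of Section 4, $h(b)=|b|$. Part (b) then gives $b>0$ and $\beta^TX/b=S+w^TG/b$, where the last term has variance at most $\zeta^2$. Since $P(S=0)=0$, the statement in Section 4 follows.

### A.3 Proof of Theorem 1

We use the Berry–Esseen inequality for independent summands and three other published facts. In the last two, $B$ is a $D\times J$ matrix of independent copies of $g$.

- **(F1)** [5]. Let $\alpha,p\in(0,1/2)$. With probability at least $1-p$, an i.i.d. sample in $\mathbb R^d$ of size at least $C\alpha^{-1}(d\log(1/\alpha)+\log(1/p))$ meets every closed half-space of probability at least $\alpha$.
- **(F2)** [19, Theorem 4.6.1]. If $t\ge0$ and $\sqrt J+t\le\sqrt D$, then $\|B^TB/D-I\|\le C(\sqrt J+t)/\sqrt D$ with probability at least $1-2e^{-t^2}$.
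- **(F3)** [19, Theorem 9.1.1]. If $\mathcal T$ is a set of unit vectors in $\mathbb R^J$ and $\Gamma$ is standard normal in $\mathbb R^J$, then $E\sup_{z\in\mathcal T}\big|\|Bz\|-\sqrt D\big|\le C\,E\sup_{z\in\mathcal T}|\Gamma^Tz|$.

Note that $L\to\infty$, $L^2\le2d^{1/10}$ and $e^{-L^2/2}=d/N$. Put $\Delta=8(\log L)/L$.

For $w\in\mathbb R^d$, let $w'$ retain the $\lceil\sqrt d\rceil$ coordinates of largest absolute value, and let $w''=w-w'$. Then

$$
\|w\|_\infty\le\|w'\|,\qquad \|w''\|_\infty\le d^{-1/4}\|w'\|.\tag{7}
$$

**Step 1: tails of linear forms with small coefficients.** Let $\|u\|=1$, $\|u\|_\infty\le d^{-1/8}$, $W=u^TG$ and $1\le t\le2L$. We claim that

$$
P(W\ge t)\ge\frac{e^{-t^2/2}}{Ct},\qquad E(|W|-t)_+^2\le Ce^{-t^2/2}.\tag{8}
$$

Let $\Lambda(s)=\log Ee^{sg}$. By symmetry, near $0$ we have $\Lambda(s)=s^2/2+O(s^4)$, $\Lambda'(s)=s+O(s^3)$ and $\Lambda''(s)=1+O(s^2)$. Also $t^4\|u\|_\infty^2\le64d^{-1/20}\to0$. Hence $Ee^{tW}=e^{t^2/2+o(1)}$. The second bound in (8) follows from symmetry and the inequality $x_+^2\le2t^{-2}e^{tx}$.

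For the first bound, let $Q$ have density $e^{tW}/Ee^{tW}$. The coordinates of $G$ remain independent under $Q$, and $W$ has mean $t+o(1/t)$ and variance $1+o(1)$. The third absolute central moments of its summands add up to $O(\|u\|_\infty)=o(1/t)$. The Berry–Esseen inequality gives $Q(t\le W\le t+1/t)\ge1/(Ct)$. Therefore

$$
P(W\ge t)\ge Ee^{tW}\cdot e^{-t^2-1}/(Ct),
$$

which proves the claim.

**Step 2: extreme unlabeled scores.** Fix $\kappa\in(0,1)$. Let $r=1/4$ or, if $g$ is unbounded, let $r>0$ be any fixed number. We claim that w.h.p., for all $\beta$,

$$
M(\beta)\ge(1-\kappa)h(b)+r\|w'\|+(L-\Delta)\|w''\|.\tag{9}
$$

Fix $\beta\neq0$ and consider the three independent events

$$
\begin{aligned}
\mathcal E_1&=\{b^TS\ge(1-\kappa)h(b)\},\\
\mathcal E_2&=\{w'^TG\ge2r\|w'\|\},\\
\mathcal E_3&=\{w''^TG\ge(L-\Delta)\|w''\|-r\|w'\|\}.
\end{aligned}
$$

Cover the support of $S$ by finitely many balls centered in it, of radius $\kappa/2$ in the norm dual to $h$. Each ball has positive probability. The event $\mathcal E_1$ holds on any ball that contains a maximizer of $b^Ts$. So $P(\mathcal E_1)\ge1/C$.

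For $r=1/4$, symmetry and the Paley–Zygmund inequality give $P(\mathcal E_2)\ge1/C$. Now let $g$ be unbounded, let $r$ be arbitrary, and let $u$ be a unit vector. If $\|u\|_\infty\le a$ for a sufficiently small $a=a(r)$, the Berry–Esseen inequality gives $P(u^TG\ge2r)\ge1/C$. Otherwise, using the largest coordinate and the symmetry of the others, $P(u^TG\ge2r)\ge\frac12P(g\ge2r/a)>0$. So again $P(\mathcal E_2)\ge1/C$.

If $\|w''\|\le d^{-1/8}\|w'\|$, the level in $\mathcal E_3$ is nonpositive, and $P(\mathcal E_3)\ge1/2$. Otherwise, (7) allows us to apply (8) to $w''/\|w''\|$ with $t=L-\Delta$. In both cases, $P(\mathcal E_3)\ge L^7d/(CN)$.

Thus the half-space on which $\beta^TX$ is at least the right side of (9) has probability at least $\alpha=L^3d/N$. Apply (F1) with $p=e^{-d}$. Since $\log(1/\alpha)\le L^2/2$, the required sample size is at most $CN/L\le N-n$. So w.h.p. the unlabeled sample meets all these half-spaces. The right side of (9) is the same for $\beta$ and $-\beta$, and (9) follows.

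In particular, w.h.p. $M(\beta)>0$ for all $\beta\neq0$.

**Step 3: the labeled margin.** Put $T(\beta)=h(b)+\|w'\|+\|w''\|$. We claim that w.h.p., for all $\beta$,

$$
m(\beta)\le b^T\mu+\frac L\tau\|w''\|+\frac{T(\beta)}{\tau L}.\tag{10}
$$

We have $m(\beta)=b^T\bar\mu+n^{-1/2}w^TU$, where $\bar\mu=n^{-1}\sum_{i\le n}Y_iS_i$ and $U=n^{-1/2}\sum_{i\le n}Y_iG_i$. By symmetry, the vectors $Y_iG_i$ are i.i.d. copies of $G$. So the coordinates of $U$ are i.i.d., of variance one, and uniformly sub-Gaussian.

Since $\sqrt d/L^2\to\infty$, Chebyshev's inequality and a union bound give, w.h.p.,

$$
\max_{h(b)\le1}b^T(\bar\mu-\mu)\le\frac{\sqrt{d/n}}{L^2},\qquad \|U\|\le\sqrt d\,(1+L^{-2}),\qquad\|U\|_\infty\le C\sqrt{\log d}.
$$

The last bound implies $w'^TU\le Cd^{1/4}\sqrt{\log d}\,\|w'\|\le\sqrt d\,L^{-2}\|w'\|$. As $\sqrt{d/n}=L/\tau$, we obtain (10).

**Step 4: interpolating with noise.** In this step we use $n=O(d/L^2)$. Let $D=d-k$, and let $H$ be the $N\times D$ matrix with rows $G_i^{(2)}$. Write $H_1$ for its first $n$ rows and $H_2$ for the others. Let $\xi\in\mathbb R^n$ be independent of $H$. We claim that w.h.p. there is a $v\in\mathbb R^D$ with

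$$
H_1v=\xi,\qquad\|H_2v\|_\infty\le(L+2\Delta)\,\|\xi\|/\sqrt d.\tag{11}
$$

We may assume that $\xi$ is a deterministic unit vector. We start from the interpolant of least norm and then correct its largest unlabeled scores.

*The interpolant of least norm.* Let $z_1,\dots,z_D$ be the columns of $H_1$. Put $\Sigma=H_1H_1^T$, $\Sigma_l=\Sigma-z_lz_l^T$ and $K=\Sigma/D-I$. By (F2) with $t=2\sqrt{\log d}$ and a union bound, w.h.p. $\|K\|\le C/L$ and $\Sigma_l\succeq(D/2)I$ for all $l$.

Let $v_0=H_1^T\Sigma^{-1}\xi$, so that $H_1v_0=\xi$ and

$$
D\|v_0\|^2=\xi^T(I+K)^{-1}\xi=1-\xi^TK\xi+O(L^{-2}).
$$

The variable $\xi^TK\xi=D^{-1}\sum_l((z_l^T\xi)^2-1)$ is centered and has variance $O(1/d)$. Hence w.h.p.

$$
\|v_0\|=d^{-1/2}\big(1+O(L^{-2})\big).\tag{12}
$$

By the Sherman–Morrison formula, the $l$-th coordinate of $v_0$ is

$$
\frac{z_l^T\Sigma_l^{-1}\xi}{1+z_l^T\Sigma_l^{-1}z_l}.
$$

The denominator is at least one. Conditionally on $\Sigma_l$, when $\Sigma_l\succeq(D/2)I$, the numerator is sub-Gaussian with parameter $C/d$. So $\|v_0\|_\infty\le C\sqrt{\log d}/d$ w.h.p. The unit vector $u=v_0/\|v_0\|$ then has $\|u\|_\infty\le d^{-1/8}$, and it is independent of $H_2$.

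Clip the coordinates of $H_2u$ to $[-L-\Delta,L+\Delta]$, and let $e$ be the part removed. By (8), the conditional expectation of $\|e\|^2$ given such an $H_1$ is at most $CNe^{-(L+\Delta)^2/2}\le CdL^{-8}$. Thus w.h.p.

$$
\|H_2u-e\|_\infty\le L+\Delta,\qquad\|e\|\le\sqrt d\,L^{-3}.\tag{13}
$$

*The correction.* Let $\mathcal T$ be the set of unit vectors $(p,q)\in\mathbb R^n\times\mathbb R^{N-n}$ with $\|q\|_1\le\sqrt d/L^2$. Clipping the last $N-n$ coordinates of $\Gamma$ at $\pm L$ gives

$$
E\sup_{z\in\mathcal T}|\Gamma^Tz|\le\sqrt n+\frac{\sqrt d}{L}+\big(N\,E(|\Gamma_1|-L)_+^2\big)^{1/2}\le\sqrt n+\frac{3\sqrt d}L=o(\sqrt d).
$$

Here we used $E(|\Gamma_1|-L)_+^2\le4L^{-2}e^{-L^2/2}$. By (F3) with $B=H^T$ and Markov's inequality, w.h.p. $\ker H^T$ does not meet $\mathcal T$. On this event,

$$
H_1^Tp+H_2^Tq=0\quad\Longrightarrow\quad\|q\|\le L^2\|q\|_1/\sqrt d.\tag{14}
$$

A vector $q$ is orthogonal to $H_2(\ker H_1)$ exactly when $H_2^Tq$ lies in the range of $H_1^T$. By linear programming duality, (13) and (14),

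$$
\min_{v_1\in\ker H_1}\|e-H_2v_1\|_\infty=\max\big\{e^Tq:\ \|q\|_1\le1,\ H_2^Tq\in\operatorname{range}H_1^T\big\}\le\frac1L.
$$

Take a minimizer $v_1$ and set $v=\|v_0\|(u-v_1)$. Then $H_1v=\xi$ and $\|H_2v\|_\infty\le\|v_0\|(L+\Delta+1/L)$. Since $L\Delta\to\infty$, (12) gives (11).

Applying (11) with $\xi=(Y_1,\dots,Y_n)$, and taking $b=0$, shows that w.h.p.

$$
\rho\le\tau(1+2\Delta/L)<\tau+1.\tag{15}
$$

Proposition 1 now applies and proves the assertions that precede (a).

**Step 5: below the threshold.** Let $\bar\rho\ge\rho+\varepsilon(1+\rho)$. By (3), (9) and (10), every nonzero solution, for every $\delta>0$, satisfies

$$
(1-\kappa)h(b)+r\|w'\|+\Big(L-\Delta-\frac{\bar\rho L}\tau\Big)\|w''\|\le\bar\rho\,b^T\mu+\frac{\bar\rho}{\tau L}T(\beta).\tag{16}
$$

Assume the hypotheses of (a). By (15) we may take $\bar\rho=\tau(1+2\Delta/L)+C\varepsilon$. Then $\bar\rho L/\tau\le L+C\omega$, and $\bar\rho/\tau\to1$. Since $\limsup\tau\nu<1$, we can fix $\kappa>0$ with $\bar\rho\nu\le1-3\kappa$.

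Take $r=1/4$ and use $b^T\mu\le\nu h(b)$ in (16). This gives

$$
2\kappa\,h(b)+\tfrac14\|w'\|\le C\omega\|w''\|+2T(\beta)/L.
$$

As $1/L\le\omega\to0$, the last term can be absorbed, and

$$
h(b)+\|w'\|\le C\omega\|w''\|.
$$

In particular $w\neq0$ and $h(b)\le C\omega\|w\|$. By (7), also $\|w\|_\infty\le C\omega\|w\|$.

For a test point, $Y\beta^TX=Yb^TS+w^T(YG)$. The first term is at most $C\omega\|w\|$ in absolute value. By the Berry–Esseen inequality, the distribution function of $w^T(YG)/\|w\|$ is within $C\omega$ of the standard normal one. Hence $|\operatorname{err}(\beta)-\frac12|\le C\omega$. Both conclusions also hold for $\beta=0$. This proves (a).

**Step 6: above the threshold.** Assume the hypotheses of (b). By passing to subsequences, we may suppose that $\tau\to\tau_0\in(1/\nu,\infty)$. Choose $b_1$ with $h(b_1)=1$ and $b_1^T\mu=\nu$, and define

$$
f(s)=s+\tau_0\big(E(Y-s\,b_1^TS)^2\big)^{1/2}.
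$$

We have $f(0)=\tau_0$ and $f'(0)=1-\tau_0\nu<0$. So there is an $s>0$ with $\rho_0:=f(s)<\tau_0$. When $S=Y$ we choose $s=1$, which gives $\rho_0=1<\tau_0$.

Apply (11) to the residuals $\xi_i=Y_i-s\,b_1^T(S_i+\sigma G_i^{(1)})$, which are independent of $H$. The coefficient vector with $A^T\beta=(sb_1,v)$ interpolates the labels. Therefore w.h.p.

$$
\rho\le s+s\sigma\max_{j>n}|b_1^TG_j^{(1)}|+(L+2\Delta)\|\xi\|/\sqrt d .
$$

The middle term is $O_P(\sigma\sqrt{\log N})$. By the law of large numbers, the right side tends to $\rho_0$ in probability.

Fix $0<\kappa<\min\{1/4,\tau_0-\rho_0\}$. W.h.p., (16) holds with $\bar\rho=\rho_0+\kappa<\tau_0$, and the coefficient of $\|w''\|$ there tends to infinity. Absorbing the last term of (16), we find

$$
\frac r2\,\|w\|\le(\rho_0+\kappa)\,b^T\mu-(1-2\kappa)\,h(b).\tag{17}
$$

If $b=0$, then (17) gives $w=0$ and hence $\beta=0$. So $b\neq0$, and (17) gives $b^T\mu>0$.

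Note that $b^T\mu\le h(b)$. If $g$ is unbounded, (17) gives $\|w\|\le2\tau_0h(b)/r$, and $r$ is arbitrarily large. If $S=Y$, then $\rho_0=1$, so (17) with $r=1/4$ gives $\|w\|\le24\kappa\,h(b)$, and $\kappa$ is arbitrarily small. This proves (b). ∎

### A.4 Proofs of the corollaries

All three models satisfy A and B with $k=1$ and $S=Y$.

- In Corollary 1, $A$ is orthogonal, $\sigma=0$, and (6) holds.
- In Corollary 2, $A=I$, $\sigma=0$ and $\varepsilon=0$.
- In Corollary 3, $A=O\operatorname{diag}(R,I_{d-1})$, $\sigma=1/R$, and (6) holds.

The assertions about SSL-DRO therefore follow from Theorem 1. It remains to treat the supervised learners.

*Corollary 1.* Here $n=o(d)$. Let $V$ be the span of the labeled predictors and $\Pi$ the orthogonal projection onto $V$. Write $\theta=a\theta_1+\bar a\theta_2$, with unit vectors $\theta_1\in V$ and $\theta_2\in V^\perp$, where $a\ge0$ and $\bar a=\sqrt{1-a^2}$.

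The Gram matrix of the labeled predictors dominates that of their projections onto $\theta^\perp$. By (F2), its least eigenvalue is w.h.p. at least $d/2$. Since $X_i^T\theta=Y_i$, it follows that $a^2\le2n/d\to0$.

Condition on the labeled sample and on $\Pi\theta$. By rotation invariance of the model, $\theta_2$ is then uniform on the unit sphere of $V^\perp$. For a test point $(X,Y)$, the direction of $(I-\Pi)X$ is therefore uniform and independent of $(Y,\Pi X,\|(I-\Pi)X\|)$. The component of $X$ in $V\cap\theta_1^\perp$ is independent standard normal noise. So $X$ carries information about $Y$ only through the pair

$$
\big(\theta_1^TX,\ \|(I-\Pi)X\|^2\big)=\big(aY+\bar aW,\ (\bar aY-aW)^2+\chi\big).
$$

Here $W=(\bar a\theta_1-a\theta_2)^TX$ is standard normal, $\chi$ is chi-squared with $d-n-1$ degrees of freedom, and $Y,W,\chi$ are independent.

For either value of $Y$, the first entry tends to a standard normal variable in total variation. Given the first entry, the second is $\chi$ shifted by at most $1+W^2$. The density of $\chi$ is unimodal with maximum $O(d^{-1/2})$, so this shift changes its law by at most $C(1+W^2)/\sqrt d$ in total variation.

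The laws of the pair under $Y=1$ and $Y=-1$ are thus at total variation distance $o(1)$. Every classifier has expected error $\frac12+o(1)$.

*Corollary 2.* Every margin is at most $\|\beta\|_1$. So the objective (2) is at least $\ell(\|\beta\|_1)+\delta\|\beta\|_1$, with equality for positive multiples of the first coordinate vector. For $0<\delta<1/2$, the function $\ell(t)+\delta t$ has a unique minimizer $t_*>0$.

Every minimizer of (2) therefore has $\|\beta\|_1=t_*$ and all labeled margins equal to $t_*$. Each coordinate in its support must then agree with the labels on the whole labeled sample, up to a common sign. With probability at least $1-d\,2^{1-n}\ge1-2/d$, only the first coordinate does so. On that event the error is $0$.

*Corollary 3.* W.h.p. every vector $x=Y_iX_i$, $i\le n$, satisfies $\theta^Tx\ge R/2$ and $\|x\|\le2\sqrt d$. The same bounds hold for all convex combinations of these vectors.

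The gradient of the empirical loss at $0$ thus has norm at least $R/4>\delta$, so $0$ does not minimize (2). By the first order condition, every minimizer is a positive multiple of one of these convex combinations $x$. With $\Phi$ the standard normal distribution function, its error is

$$
\Phi\big(-R\,\theta^Tx/\|x\|\big)\le\Phi\big(-\tfrac14\sqrt{\log d}\big)\to0.\qquad∎
$$
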